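\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\title{\Large\bf Lower bounds for globalized distributionally robust optimization under arbitrary moment information with a Gaussian nominal law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The globalized distributionally robust counterpart (GDRC) of Ding, Huang and Wang allows a constraint to be violated by an amount that depends on the mean and covariance of a $k$-dimensional random vector. We ask how far other moment information can reduce its conservatism. The allowed violation may be any function of the expectations of $d$ arbitrary Borel functions. We assume that $k\to\infty$, that the constraint function is a Lipschitz function of one linear form, and that the normal range contains a Gaussian law.

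Fix $r\ge1$ and let $d=o((k/\log k)^{2r+2})$. We prove that every such GDRC is at least as conservative as the one that prescribes the $O(k^{2r})$ Gaussian moments of order at most $2r$. This holds up to any fixed tolerance, outside an exponentially small set of directions of the linear form. In the same sense, an isotropic mean--covariance GDRC with bounded moment ranges gains nothing from an added penalty that vanishes on Gaussian laws and uses $o((k/\log k)^4)$ moments.

For Conditional Value-at-Risk at a fixed level $\epsilon\le1/2$ and $d=k^\alpha$, the best multiplier of the standard deviation in typical directions is $k^{\min\{1/2,1-\alpha/2\}+o(1)}$ if $\alpha<2$. If $\alpha\ge2$, it tends to a one-dimensional moment bound of order $2\lfloor\alpha/2\rfloor$. The limit is $\sqrt{(1-\epsilon)/\epsilon}$ throughout $2\le\alpha<4$.

\medskip
\noindent{\bf Key words:} Distributionally robust optimization; Generalized moments; Conservatism; Lower bounds.

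\section{Introduction}

In distributionally robust optimization (DRO), a constraint must hold for every law in an ambiguity set. Sets described by the mean and covariance go back to Scarf \cite{Scarf}. They are convenient, but they contain laws far from the nominal one. At level $0.05$, for instance, they certify a Conditional Value-at-Risk (CVaR) of $4.36$ standard deviations, while the Gaussian value is $2.06$. Proposed remedies include higher moments \cite{BP}, partitioned statistics \cite{NSU}, and confidence sets and auxiliary random variables \cite{WKS}; see the survey \cite{KSW}.

Ding, Huang and Wang \cite{DHW} approach this conservatism through globalization, an idea from robust optimization \cite{BBHV}. Their GDRC tolerates a violation that grows with the distance from the true law to an inner set, the normal range. To make the model computable, they replace the distance between laws by a distance between means and covariances. They close by proposing richer information: second moments with a support, subsets of the support, and transport distances. Globalized models with core sets and with Wasserstein distances have since appeared in \cite{LX} and \cite{LCW}.

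This paper bounds what any finite list of moments can achieve in that framework. Both the $d$ moment functions and the distance between their expectations are arbitrary. As in Sections 3 and 4 of \cite{DHW}, the constraint depends on $\xi\in\R^k$ through one linear form $u^T\xi$. We require the normal range to contain a Gaussian law, possibly truncated to a set of probability $1-o(1)$. The results are asymptotic in $k$, and the moments are chosen before the direction $u$. For all but an exponentially small fraction of directions we obtain the following.
\begin{itemize}
\item For fixed $r\ge1$, no family of $o((k/\log k)^{2r+2})$ moments improves by a fixed amount on the polynomial moments of order at most $2r$ (Theorem \ref{main}). The exponent $2r+2$ is optimal.
\item For isotropic data with bounded moment ranges, the second order GDRCs of \cite{DHW} use about $k^2/2$ moments, and yet no added penalty that vanishes on Gaussian laws improves them with $o((k/\log k)^4)$ moments (Corollary \ref{iso}). The barrier at the nominal law extends to auxiliary variables and to transport distances from discrete laws (Corollary \ref{lift}).
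\item With $d\le k^2$ moments, the best bound on $E|u^T\xi|$ has order $\min\{\sqrt k,k/\sqrt d\}$, up to a factor $\sqrt{\log k}$ (Theorem \ref{few} and Example \ref{block}).
\end{itemize}
Together these determine the best CVaR multiplier for every polynomial number of moments (Theorem \ref{cvar}).

The closest earlier results known to us come from learning theory. Diakonikolas, Kane and Stewart \cite{DKS} hide a moment-matching law along a random direction and show that bounded statistical queries \emph{approximately} fail to detect it; see also \cite{DKPZ}. We borrow their construction. Their conclusion does not suffice here, because moment functions may be unbounded and a penalty may charge $+\infty$ for any mismatch. Dimension lower bounds for approximation in $L^2$ are classical (see \cite{Hsu}), and a staircase of polynomial degrees is known for random features \cite{GMMM}. Exact moment matching, however, is dual to one-sided approximation in $L^1$, as is well known for polynomials \cite{BP,GKK}, and $L^2$ lower bounds can fail in $L^1$ \cite{Mal}. Our main technical step is to match arbitrary integrable moments exactly. In optimization, \cite{CRZ} derives limits on moment-based policies from laws that share all power moments, and \cite{CCJP,PNM} study blockwise covariance information. These works concern particular families of moments, whereas our bounds hold for every family of a given size.

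Section 2 sets up the model and Section 3 constructs laws with prescribed moments. Section 4 derives the lower bound for GDRCs. Section 5 treats models with fewer moments than the covariance matrix has entries. Section 6 applies the results to portfolio selection, and Section 7 concludes.

\medskip
\noindent{\bf Notation}

The Euclidean norm is $|\cdot|$, and the unit sphere carries the uniform probability measure. The standard Gaussian laws on $\R^k$ and $\R$ are $\gamma$ and $\gamma_1$. The set of laws on $\R^k$ with finite first moments is $\mathfrak P$, and $P^y$ is the law of $y^T\xi$ under $P$. For a signed measure $\lambda$ on $\R$, put
$$\|\lambda\|_*=\sup\Big\{\Big|\int\ell\,d\lambda\Big|:\ \Lip(\ell)\le1,\ \ell(0)=0\Big\}.$$
For two laws, $\|\nu-\nu'\|_*$ is their $1$-Wasserstein distance.

For $h:\R\to\R$ write $h_u(\xi)=h(u^T\xi)$. The orthonormal Hermite polynomials $e_j$ satisfy $\langle e_{i,u},e_{j,u'}\rangle=\delta_{ij}(u^Tu')^j$ in $L^2(\gamma)$ for unit vectors $u,u'$. The orthogonal projection onto the span of the multivariate Hermite polynomials of total degree $j$ is $J_j$.

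Limits are taken as $k\to\infty$. A statement holds for \emph{typical} $u$ if, for some $c>0$ and all large $k$, it holds outside a subset of the sphere of measure at most $e^{-ck}$.

\begin{lemma}\label{known}
\begin{enumerate}
\item[(i)] {\rm(Hypercontractivity \cite{Jan})} If $p\in L^2(\gamma)$ and $1<s\le2$, then $\|J_jp\|_2\le(s-1)^{-j/2}\|p\|_s$.
\item[(ii)] {\rm\cite{Led}} If a Borel subset $A$ of the sphere has measure at least $1/2$, the unit vectors at distance at least $t$ from $A$ have measure at most $2e^{-c_0kt^2}$, where $c_0>0$ is absolute.
\item[(iii)] {\rm\cite{Mau}} If $B\subset\R^k$ is closed, then $\gamma(B)\,\gamma\{z:\operatorname{dist}(z,B)\ge t\}\le e^{-t^2/4}$.
\end{enumerate}
\end{lemma}

\section{GDRC under generalized moment information}

The GDRC with outer set $\mathcal P$, inner set $\mathcal P'$ and distance $\mathcal H$ can be written as
\begin{equation}\label{gdrc}
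E_P[g(x,\xi)]\le K(P),\quad\forall P\in\mathfrak P,
\end{equation}
where $K(P)=\inf_{P'\in\mathcal P'}\mathcal H(P,P')$ on $\mathcal P$ and $K(P)=+\infty$ elsewhere. Ordinary DRO is the case $K\in\{0,+\infty\}$. We call $K$ a \emph{$d$-moment penalty} if there are a Borel map $f:\R^k\to\R^d$ and a function $\Phi:\R^d\to[0,+\infty]$ such that
$$K(P)=\Phi(E_P[f(\xi)])$$
when $f$ is $P$-integrable, and $K(P)=+\infty$ otherwise. No convexity, continuity or computability is assumed.

The models (C1) and (C2) of \cite{DHW} have $d=k(k+3)/2$, and (C3) has $d=k+1$. A support condition, or the probability of a subset, costs one indicator function. A matrix inequality on expectations costs the number of its entries. When penalties are added, their numbers of moments add.

The class of $d$-moment penalties is invariant under invertible affine changes of $\xi$. We therefore write the original random vector as $\mu_0+\Sigma_0^{1/2}\xi$ with $\Sigma_0\succ0$, so that the nominal law of $\xi$ is $\gamma$. The constraint function $\max_i\{a_i(x)+b_iw^T(x)\xi\}$ of \cite{DHW} has the form $\ell(u^T\xi)$, where the unit vector $u$ and the Lipschitz function $\ell$ depend on $x$. Thus \eqref{gdrc} says that
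$$v_K(\ell,u):=\sup_{P\in\mathfrak P}\big\{E_P[\ell(u^T\xi)]-K(P)\big\}\le0 .$$
A larger $v_K$ means a more conservative constraint. We bound $v_K$ itself and use none of the reformulations in \cite{DHW}. The lower bounds therefore apply to every safe approximation as well.

For $\theta=(m,\sigma)\in\R\times(0,\infty)$, let $\nu_\theta=N(m,\sigma^2)$ and $\rho_\theta=d\nu_\theta/d\gamma_1$. Put $\theta_0=(0,1)$. Let $\M_r(\theta)$ be the set of laws on $\R$ with the same moments as $\nu_\theta$ up to order $2r$. Our benchmark is the classical bound
$$B_r(\ell,\theta)=\sup_{\nu\in\M_r(\theta)}\int\ell\,d\nu .$$
For a law $\nu$ on $\R$, let $N_{u,\nu}$ be the law of $Xu+(I-uu^T)Z$, where $X\sim\nu$ and $Z\sim\gamma$ are independent. The Gaussian law $N_{u,\nu_\theta}$ is abbreviated to $N_{u,\theta}$.

To allow support information, we fix Borel sets $\U\subset\R^k$ with $\gamma(\U)\to1$; the choice $\U=\R^k$ is permitted. A superscript $\U$ denotes conditioning on $\U$. Our assumption on $K$ is
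$${\rm(G)}\qquad K(N^{\U}_{u,\theta})\le\eta(\theta)\quad\text{for all unit vectors $u$ and all }\theta\in\Theta .$$
Here the compact set $\Theta\subset\R\times(0,\infty)$ and the function $\eta:\Theta\to[0,\infty)$ do not depend on $k$. With $\Theta=\{\theta_0\}$ and $\eta=0$, condition (G) only says that $K(\gamma^\U)=0$. A larger $\Theta$ records the protection that globalization gives against errors in the mean and variance.

The restriction to finitely many moments matters. If $K(P)$ is $\Lip(\ell)$ times the $1$-Wasserstein distance from $P$ to $\gamma$, then $v_K(\ell,u)=\int\ell\,d\gamma_1$. The loss studied below arises when a distance between laws is replaced by a distance between moments, as in the passage from (2.1) to (2.2) of \cite{DHW}.

\section{Distributions with prescribed generalized moments}

In this section we change the law of $u^T\xi$ while keeping $E[f(\xi)]$ exactly fixed. We first construct the change in one dimension. A little distant mass adjusts the moment of order $2r+1$ at no cost, which is why only even orders appear in the results.

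\begin{lemma}\label{profile}
Fix $r\ge1$, $\Theta$ and $\delta>0$. There are $c\in(0,1]$ and a finite family $\mathcal F$ of bounded Borel functions, each orthogonal in $L^2(\gamma_1)$ to the polynomials of degree at most $2r+1$, with the following property. For every $\theta\in\Theta$ and $\nu\in\M_r(\theta)$, some $h\in\mathcal F$ satisfies
\begin{equation}\label{prof}
\rho_\theta+h\ge c(\rho_\theta+1),\qquad \|(\rho_\theta+h)\gamma_1-\nu\|_*\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal C$ consist of the pairs $(\theta,\nu)$, $\theta\in\Theta$, such that the laws $\nu$ and $\nu_\theta$ have the same moments of order below $2r$ and $\int t^{2r}d\nu\le\int t^{2r}d\nu_\theta$. By tightness, uniform integrability and Fatou's lemma, $\mathcal C$ is compact when laws are compared in $\|\cdot\|_*$. It suffices to find $h$ and $c$ that work in a neighbourhood of a given $(\theta,\nu)\in\mathcal C$.

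Let $\nu^n$ be the restriction of $\nu$ to $[-n,n]$, and put
$$a_n=\frac1n+\int t^{2r}d(\nu_\theta-\nu^n)>0,\qquad b_n=\int t^{2r+1}d(\nu_\theta-\nu^n).$$
With $T=\max\{n,|b_n|/a_n\}$, add to $\nu^n$ the nonnegative masses $\frac12(a_nT^{-2r}\pm b_nT^{-2r-1})$ at $\pm T$. They contribute $a_n$ and $b_n$ to the moments of orders $2r$ and $2r+1$. Since $a_n$ is bounded, they contribute $a_nT^{j-2r}\to0$ to the absolute moment of order $j<2r$. Convolve the result with the uniform law on a sufficiently short interval around $0$. This gives bounded, compactly supported functions $s_n\ge0$ with
$$\|s_n\gamma_1-\nu\|_*\to0,\qquad\int t^j(s_n-\rho_\theta)\,d\gamma_1\to0\quad(0\le j\le2r+1).$$
For $\tau\in(0,1)$, define
$$h_n=(1-\tau)\big(s_n-\rho_\theta\one_{[-n,n]}\big)+\frac1n+\pi_n\one_{[-1,1]},$$
where $\pi_n$ is the polynomial of degree at most $2r+1$ that gives the required orthogonality. It exists and tends to $0$ uniformly on $[-1,1]$, because the Gram matrix of the monomials on $[-1,1]$ is invertible and the moments of the remaining terms tend to $0$.

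Now $(\rho_\theta+h_n)\gamma_1\to(1-\tau)\nu+\tau\nu_\theta$ in $\|\cdot\|_*$. Choose $\tau$ small and then $n$ large, so that $h=h_n$ satisfies
$$\|(\rho_\theta+h)\gamma_1-\nu\|_*\le\delta/2,\qquad h\ge\frac1n-(1-\tau/2)\rho_\theta\one_{[-n,n]}.$$
For $\theta'$ near $\theta$ we have $(1-\tau/2)\rho_\theta\le(1-\tau/4)\rho_{\theta'}$ on $[-n,n]$, and hence $\rho_{\theta'}+h\ge\tau\rho_{\theta'}/4+1/n$ everywhere. The second inequality in \eqref{prof} also persists near $(\theta,\nu)$, by the triangle inequality.
\end{proof}

The next lemma removes a small set outside which all functions in a given space are controlled by their quantiles. Its proof combines a basis of maximal determinant (see \cite{AK}) with the leave-one-out argument of scenario optimization \cite{CC}.

\begin{lemma}\label{good}
Let $V$ be spanned by $D$ real Borel functions on $\R^k$, and let $n\ge2$ be an integer. The set
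$$G=\big\{z:\ \gamma\{\xi:|p(\xi)|\ge|p(z)|/D\}\ge1/n\ \text{ for all }p\in V\big\}$$
is Borel, every $p\in V$ is bounded on $G$, and $\gamma(G^c)\le4D/n$.
\end{lemma}

\begin{proof}
Let $F:\R^k\to\R^D$ list the spanning functions. For fixed $p$, the condition on $z$ reads $|p(z)|\le t_p$ for some finite $t_p$. Thus $p$ is bounded on $G$, and $G$ is the preimage under $F$ of a closed set.

Draw $Z_0,\dots,Z_n$ independently from $\gamma$. Call $i$ exceptional if $|p(Z_i)|>D\max_{j\ne i}|p(Z_j)|$ for some $p\in V$. Among the vectors $F(Z_i)$, choose a basis of their span with maximal absolute determinant. By Cramer's rule, each remaining vector is a combination of this basis with coefficients in $[-1,1]$, so its index is not exceptional. Hence at most $D$ indices are exceptional. By symmetry, $0$ is exceptional with probability at most $D/(n+1)$.

If $Z_0=z\notin G$, some $p\in V$ has $\gamma\{|p|<|p(z)|/D\}>1-1/n$. Then $0$ is exceptional with conditional probability at least $(1-1/n)^n\ge1/4$. Therefore $\gamma(G^c)/4\le D/(n+1)$.
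\end{proof}

Now let $u$ be a random unit vector and $u'$ an independent copy. For a fixed integer $q\ge1$, we consider two situations:
\begin{enumerate}
\item[(A1)] $u$ is uniform on the sphere, $\kappa=k$, and $d=o((k/\log k)^q)$;
\item[(A2)] $\kappa\to\infty$, $E(u^Tu')^{2j}=O(\kappa^{-j})$ for each fixed $j$, and $d=o((\kappa/\log^2\kappa)^q)$.
\end{enumerate}
The moment bound in (A2) also holds under (A1), where $E(u^Tu')^{2j}\le(2j-1)!!\,k^{-j}$. Situation (A2) will be used for portfolios without short sales.

\begin{lemma}\label{corr}
Assume {\rm(A1)} or {\rm(A2)}. Fix $a>0$ and $h\in L^2(\gamma_1)$ orthogonal to the polynomials of degree below $q$. Let $W\subset L^\infty(\gamma)$ be a subspace of dimension at most $D=d+1$, and put
$$\Delta_h(u)=\sup\big\{|\langle p,h_u\rangle|:\ p\in W,\ \|p\|_1\le1,\ \|p\|_\infty\le\kappa^a\big\}.$$
Then $E\Delta_h(u)\to0$.
\end{lemma}

\begin{proof}
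Let $\Pi$ be an orthogonal projection of rank at most $D$ in $L^2(\gamma)$. If $\phi\in L^2(\gamma_1)$ is fixed and orthogonal to the polynomials of degree below $j$, then $|\langle\phi_u,\phi_{u'}\rangle|\le\|\phi\|_2^2|u^Tu'|^j$. The Cauchy--Schwarz inequality for the Hilbert--Schmidt product gives
\begin{equation}\label{hs}
E\|\Pi\phi_u\|_2^2=\operatorname{tr}\big(\Pi\,E[\phi_u\otimes\phi_u]\big)\le\sqrt D\,\big(E\langle\phi_u,\phi_{u'}\rangle^2\big)^{1/2}=O\big((D/\kappa^j)^{1/2}\big).
\end{equation}
Under (A1) we also have, for fixed $j$,
\begin{equation}\label{sph}
E\|\Pi e_{j,u}\|_2=O\big((D/k^j)^{1/2}+k^{-1/2}\big).
\end{equation}
Indeed, the multilinear part of the Hermite expansion of $e_{j,u}$ is $\sqrt{j!}\sum_{|S|=j}\prod_{i\in S}u_i\xi_i$. By symmetry, its coefficients are uncorrelated and have a common second moment, at most $1/\binom kj$. Its projection therefore has mean square norm at most $D/\binom kj$. The rest of $e_{j,u}$ has squared norm
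$$1-j!\sum_{|S|=j}\prod_{i\in S}u_i^2\le\binom j2\sum_iu_i^4,$$
whose mean is $O(1/k)$. This proves \eqref{sph}.

Take $p$ as in the definition of $\Delta_h$, and let $s=1+1/\log\kappa$. Then $\|p\|_s\le\|p\|_1^{1/s}\|p\|_\infty^{1-1/s}\le e^a$ and $\|p\|_2\le\kappa^{a/2}$. Lemma \ref{known}(i) gives $\|J_jp\|_2\le e^a(\log\kappa)^{j/2}$.

Fix an integer $j_0>q+2a$ and write $h=\sum_{q\le j<j_0}c_je_j+\phi$, with $\phi$ orthogonal to the polynomials of degree below $j_0$. Let $\Pi_j$ and $\Pi_W$ project onto $J_jW$ and $W$. These projections do not depend on $p$ or $u$, and
$$\Delta_h(u)\le e^a\sum_{q\le j<j_0}|c_j|(\log\kappa)^{j/2}\|\Pi_je_{j,u}\|_2+\kappa^{a/2}\|\Pi_W\phi_u\|_2 .$$
Each term of the sum has mean $o(1)$, by \eqref{sph} under (A1) and by \eqref{hs} under (A2). By \eqref{hs}, the last term has mean $O(\kappa^{(2a+q-j_0)/4})=o(1)$.
\end{proof}

\begin{thm}\label{match}
Fix $r\ge1$, $\Theta$ and $\delta>0$, and assume {\rm(A1)} or {\rm(A2)} with $q=2r+2$. For every Borel map $f:\R^k\to\R^d$ there is a Borel set $A$ of unit vectors, with $\Pr(u\in A)\to1$, that has the following property. If $u\in A$, $\theta\in\Theta$, $\nu\in\M_r(\theta)$ and $f$ is $N^\U_{u,\theta}$-integrable, then some $P\in\mathfrak P$ equivalent to $\gamma^\U$ satisfies
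\begin{equation}\label{exact}
E_P[f]=E_{N^\U_{u,\theta}}[f],\qquad\sup_{|y|=1}\|P^y-N_{u,\nu}^y\|_*\le\delta .
\end{equation}
If $\theta=\theta_0$, the density $dP/d\gamma^\U$ is bounded.
\end{thm}

\begin{proof}
Suppose first that $\U=\R^k$. Let $V$ be spanned by $1,f_1,\dots,f_d$, put $D=d+1$, and take $G$ from Lemma \ref{good} with $n=\lceil D\kappa\rceil$. Then $\gamma(G^c)\le4/\kappa$. For $u$ and $\theta$ such that $f$ is $N_{u,\theta}$-integrable, put
$$\rho(\xi)=\rho_\theta(u^T\xi),\qquad\omega=\rho+\one_G .$$
Thus $N_{u,\theta}=\rho\gamma$ and $V\subset L^1(\omega\gamma)$. We claim that there is $a$, depending only on $r$ and $\Theta$, such that for large $k$
\begin{equation}\label{norms}
p\in V,\quad\int|p|\,\omega\,d\gamma\le1\quad\Longrightarrow\quad\|p\one_G\|_1\le1,\quad\|p\one_G\|_\infty\le\kappa^a .
\end{equation}
The first bound is clear. For the second, let $z\in G$ and $B=\{|p|\ge|p(z)|/D\}$, so that $\gamma(B)\ge1/n$. The part of $B$ where $(u^T\xi)^2\le2\log(4n)$ has Gaussian measure at least $1/(2n)$. Since $\rho_\theta(t)\ge e^{-C(1+t^2)}$ uniformly on $\Theta$, we get $N_{u,\theta}(B)\ge n^{-C'}$, with $C'$ depending only on $\Theta$. Markov's inequality yields $|p(z)|\le Dn^{C'}$. As $D\le\kappa^q$, this proves \eqref{norms}.

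Take $\mathcal F$ and $c$ from Lemma \ref{profile} with tolerance $\delta/2$, and fix a small $\tau\in(0,c/2]$. The space $W=\one_GV$ does not depend on $u$ or $\theta$. By Lemma \ref{corr}, the closed set
$$A=\{u:\ \Delta_h(u)\le\tau\ \text{ for all }h\in\mathcal F\}$$
has probability tending to $1$.

Given $u\in A$, $\theta$ and $\nu$, choose $h\in\mathcal F$ as in Lemma \ref{profile}. By \eqref{norms}, the functional $p\mapsto\int_Gp\,h_u\,d\gamma$ has norm at most $\tau$ on $V\subset L^1(\omega\gamma)$. The Hahn--Banach theorem gives a Borel function $\chi$ with $|\chi|\le\tau$ and
\begin{equation}\label{hb}
\int p\,(\one_Gh_u-\chi\omega)\,d\gamma=0,\quad\forall p\in V.
\end{equation}
Define
$$P=(\rho+\one_Gh_u-\chi\omega)\gamma .$$
By \eqref{prof}, this density lies between $c\omega/2$ and $(2+\|h\|_\infty)\omega$. In particular, $f$ is $P$-integrable, and the density is bounded when $\theta=\theta_0$. By \eqref{hb}, $P$ is a probability measure with $E_P[f]=E_{N_{u,\theta}}[f]$.

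Let $\nu'=(\rho_\theta+h)\gamma_1$. Then $N_{u,\nu'}-P=(\one_{G^c}h_u+\chi\omega)\gamma$. Hence, for every unit vector $y$,
$$\|P^y-N^y_{u,\nu'}\|_*\le\int|y^T\xi|\,\big(\|h\|_\infty\one_{G^c}+\tau\omega\big)\,d\gamma\le2\|h\|_\infty\kappa^{-1/2}+C_\Theta\tau .$$
This is at most $\delta/2$ when $\tau$ is small and $k$ is large. Since $\|N^y_{u,\nu'}-N^y_{u,\nu}\|_*\le\|\nu'-\nu\|_*\le\delta/2$, we obtain \eqref{exact}.

For general $\U$, apply the case just proved to $(\one_\U,\one_\U f)$ with tolerance $\delta/2$. The resulting law satisfies $P(\U)=N_{u,\theta}(\U)$, and $P^\U$ has the required moments. For every $T>0$,
$$P(\U^c)\le\nu_\theta\{|t|>T\}+\gamma(\U^c)\max_{|t|\le T}\rho_\theta(t),$$
so $P(\U^c)\to0$ uniformly. The upper bound on the density shows that $E_P(y^T\xi)^2$ is uniformly bounded. Conditioning on $\U$ therefore moves each $P^y$ by $O(P(\U^c)^{1/2})=o(1)$ in $\|\cdot\|_*$. Thus $P^\U$ has all the stated properties.
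\end{proof}

\section{GDRC under second order and additional moment information}

A $d$-moment penalty takes the same value on any two laws with the same moments. Theorem \ref{match} therefore gives our main result.

\begin{thm}\label{main}
Fix $r\ge1$ and $\delta>0$. Let $K$ be a $d$-moment penalty satisfying {\rm(G)}, with $d=o((k/\log k)^{2r+2})$. Then, for typical $u$, every Lipschitz function $\ell$ satisfies
\begin{equation}\label{lower}
v_K(\ell,u)\ge\sup_{\theta\in\Theta}\{B_r(\ell,\theta)-\eta(\theta)\}-\delta\Lip(\ell).
\end{equation}
\end{thm}

\begin{proof}
Apply Theorem \ref{match} under (A1), with a tolerance $\delta'$, to the moment map $f$ of $K$. Let $u\in A$, $\theta\in\Theta$ and $\nu\in\M_r(\theta)$. By (G), $f$ is $N^\U_{u,\theta}$-integrable, and the resulting law has
$$K(P)=K(N^\U_{u,\theta})\le\eta(\theta).$$
We have $N^u_{u,\nu}=\nu$, and the second moment matrix of $N_{u,\nu}$ has norm at most $\max\{1,m^2+\sigma^2\}$. Hence every unit vector $y$ with $|y-u|\le\delta'$ satisfies
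$$\|P^y-\nu\|_*\le\delta'+E_{N_{u,\nu}}|(y-u)^T\xi|\le(1+C_\Theta)\delta'.$$
Choose $\delta'=\delta/(1+C_\Theta)$. Then $v_K(\ell,y)\ge\int\ell\,d\nu-\eta(\theta)-\delta\Lip(\ell)$. Taking the supremum over $\nu$ and $\theta$ proves \eqref{lower} at every unit vector whose distance from $A$ is less than $\delta'$. Lemma \ref{known}(ii) completes the proof.
\end{proof}

We next show that the bound is attained. Let $K_1$ be a penalty that depends only on the mean $\mu$ and the covariance $\Sigma$, and is $+\infty$ when they do not exist. Extend $\eta$ by $+\infty$ outside the compact set $\Theta$. We call $K_1$ \emph{isotropic with allowance $\eta$} if
\begin{equation}\label{isodef}
K_1(P)\ge\eta\big(u^T\mu,\sqrt{u^T\Sigma u}\big),\qquad K_1(N_{u,\theta})=\eta(\theta)
\end{equation}
for all $P$ with finite second moments, all unit vectors $u$ and all $\theta\in\Theta$.

Put $K_r(P)=K_1(P)$ if $P$ has the same moments up to order $2r$ as the Gaussian law with its mean and covariance, and $K_r(P)=+\infty$ otherwise. Thus $K_r$ adds to $K_1$ a penalty that vanishes on Gaussian laws. It uses $\binom{k+2r}{2r}-1$ moments, which is at most $k^{2r}$ for large $k$.

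\begin{cor}\label{iso}
Let $K_1$ be isotropic with allowance $\eta$, and fix $r\ge1$ and $\delta>0$.
\begin{enumerate}
\item[(i)] For all unit vectors $u$ and Lipschitz $\ell$, $v_{K_r}(\ell,u)=\sup_{\theta\in\Theta}\{B_r(\ell,\theta)-\eta(\theta)\}$.
\item[(ii)] Let $K'$ be a $d$-moment penalty that vanishes on Gaussian laws, with $d=o((k/\log k)^{2r+2})$. Then, for typical $u$ and all Lipschitz $\ell$,
$$v_{K_1+K'}(\ell,u)\ge v_{K_r}(\ell,u)-\delta\Lip(\ell).$$
\end{enumerate}
\end{cor}

\begin{proof}
Suppose $K_r(P)<\infty$, and let $\theta$ consist of the mean and standard deviation of $P^u$. Then $\theta\in\Theta$, $P^u\in\M_r(\theta)$ and $K_r(P)\ge\eta(\theta)$. This gives the upper bound in (i). Conversely, for $\nu\in\M_r(\theta)$ the laws $N_{u,\nu}$ and $N_{u,\theta}$ have the same moments up to order $2r$, so $K_r(N_{u,\nu})=\eta(\theta)$. This proves (i); for $r=1$ the argument is that of the projection property in \cite{Pop}.

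For (ii), $K_1+K'$ satisfies (G) with $\U=\R^k$ and uses $d+O(k^2)$ moments. Apply Theorem \ref{main} and (i).
\end{proof}

For $r=1$, part (ii) says that $0\le v_{K_1}-v_{K_1+K'}\le\delta\Lip(\ell)$ in typical directions whenever $d=o((k/\log k)^4)$. Both second order models of \cite{DHW} have isotropic instances.

\begin{example}
In standardized coordinates, let the outer and inner moment sets be $\{|\mu|\le\rho_i\}$ and $\{I\preceq\Sigma\preceq(1+\tau_i)I\}$, $i=1,2$, where $\rho_1\ge\rho_2\ge0$ and $\tau_1\ge\tau_2\ge0$ are fixed. Put $\Theta=\{|m|\le\rho_1,\ 1\le\sigma^2\le1+\tau_1\}$.

On the outer set, the (C1) distance $\beta_1|\mu-\mu'|^2+\beta_2\|\Sigma-\Sigma'\|_F^2$ gives the penalty
$$\beta_1(|\mu|-\rho_2)_+^2+\beta_2\sum_i(\lambda_i(\Sigma)-1-\tau_2)_+^2 .$$
It satisfies \eqref{isodef} with $\eta(m,\sigma)=\beta_1(|m|-\rho_2)_+^2+\beta_2(\sigma^2-1-\tau_2)_+^2$.

The (C2) penalty $\eta_0\mu^T\Sigma^{-1}\mu$ on the same outer set satisfies \eqref{isodef} with $\eta(m,\sigma)=\eta_0m^2/\sigma^2$, because $(u^T\mu)^2\le(u^T\Sigma u)(\mu^T\Sigma^{-1}\mu)$.
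\end{example}

The bound at the nominal law also holds when the moments involve an auxiliary random vector $\zeta$ of any dimension, as in \cite{WKS}.

\begin{cor}\label{lift}
Fix $r\ge1$ and $\delta>0$. Let $f(\xi,\zeta)$ be Borel with $d=o((k/\log k)^{2r+2})$ components. Suppose that $K(P)\le\Phi(E_Q[f])$ whenever $Q$ has $\xi$-marginal $P$ and $f$ is $Q$-integrable. Let $Q_0$ be such a law with $\xi$-marginal $\gamma^\U$. Then, for typical $u$ and all Lipschitz $\ell$,
$$v_K(\ell,u)\ge B_r(\ell,\theta_0)-\Phi(E_{Q_0}[f])-\delta\Lip(\ell).$$
\end{cor}

\begin{proof}
Apply Theorem \ref{match} to $\bar f(\xi)=E_{Q_0}[f\mid\xi]$ with $\Theta=\{\theta_0\}$. Each resulting law $P$ has a bounded density $b$ with respect to $\gamma^\U$. The law $Q=b(\xi)Q_0$ has $\xi$-marginal $P$, and $E_Q[f]=E_P[\bar f]=E_{Q_0}[f]$. Thus $K(P)\le\Phi(E_{Q_0}[f])$, and the proof of Theorem \ref{main} applies.
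\end{proof}

\begin{example}
Let $K(P)$ be a nondecreasing function of the optimal transport cost from $P$ to a law with atoms $\hat\xi_1,\dots,\hat\xi_N$, for any finite Borel cost $c\ge0$. Corollary \ref{lift} applies with $\zeta\in\{1,\dots,N\}$ and the $N+1$ functions $\one\{\zeta=i\}$ and $c(\xi,\hat\xi_\zeta)$. Suppose that some coupling with $\gamma^\U$ has a finite cost at which the penalty is zero, and that $N=o((k/\log k)^4)$. Then, in typical directions, this model does not improve by a fixed amount on the mean--variance bound $B_1(\ell,\theta_0)$, however the atoms and the cost are designed.
\end{example}

\section{GDRC under fewer moments than the covariance}

Models such as (C3) use far fewer than $k^2$ moments. In this range the conservatism grows with the dimension. The proof combines duality with a counting argument.

\begin{thm}\label{few}
There is an absolute constant $c>0$ such that every $d$-moment penalty with $d\ge1$ and $K(\gamma^\U)=0$ satisfies, for typical $u$,
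$$\sup\{E_P|u^T\xi|:K(P)=0\}\ge L:=c\min\Big\{\sqrt k,\ \frac{k}{\sqrt{d\log k}}\Big\}.$$
\end{thm}

\begin{proof}
Write $Q=\gamma^\U$. For large $k$ we have $E_Q|u^T\xi|\ge1/2$ for all unit vectors $u$. We may therefore assume $L\ge1/2$, which gives $d\le k^2$ if $c$ is small. Let $V\subset L^1(Q)$ be spanned by $1,f_1,\dots,f_d$, and let $D\le d+1$ be its dimension. In this proof $\|\cdot\|_1$ refers to $Q$. Choose an Auerbach basis $p_1,\dots,p_D$ of $V$: each $\|p_i\|_1=1$, and the coefficients of any $p\in V$ are at most $\|p\|_1$ in absolute value. Define the closed set
$$A=\{u:\ \text{some $p\in V$ has }\|p\|_1\le L\text{ and }p\ge|u^T\xi|\ Q\text{-a.e.}\}.$$

First, if the supremum in the theorem is at most $L$, then $u\in A$. Indeed, the map $b(\rho)=(\int p_i\rho\,dQ)_i$ sends $L^\infty(Q)$ onto $\R^D$, so $b(1)$ is interior to the image of the nonnegative functions. The function
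$$\Psi(b)=\sup\Big\{\int|u^T\xi|\,\rho\,dQ:\ \rho\in L^\infty(Q),\ \rho\ge0,\ b(\rho)=b\Big\}$$
is concave and positively homogeneous, and $0\le\Psi(b(1))\le L$. It thus has a supergradient $\lambda$ at $b(1)$, and $\Psi(b)\le\lambda^Tb$ with equality at $b(1)$. Testing against all $\rho\ge0$ shows that $p=\sum_i\lambda_ip_i\ge|u^T\xi|$ almost everywhere. Moreover, $\|p\|_1=\Psi(b(1))\le L$.

It remains to bound the measure $a$ of $A$. The unit ball of $V$ contains a $1/D$-net of size at most $(3D)^D$. To each net point $p'$ attach $\bar p=|p'|+D^{-1}\sum_i|p_i|$. Then $\|\bar p\|_1\le2$, and every element of the unit ball lies below one of these functions. For large $k$, the set
$$\{\xi\in\U:\ \bar p(\xi)\le4,\ |\xi|^2\ge k/2\}$$
has Gaussian measure at least $1/3$. Let $\mathcal B$ be the family of closed supports of the restrictions of $\gamma$ to these sets.

Take $c\le1/64$, and let $n$ be the largest power of $2$ with $n\le k/(64L)^2$. Draw $g_1,\dots,g_n$ independently from $\gamma$. With probability at least $(a/2)^n$, all of them satisfy $g_i/|g_i|\in A$ and $|g_i|\le2\sqrt k$. On this event, $\sum_i|g_i^T\xi|$ lies almost everywhere below an element of $V$ of norm at most $2\sqrt k\,nL$. By continuity, some $B\in\mathcal B$ then satisfies
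$$\sum_{i=1}^n|g_i^T\xi|\le8\sqrt k\,nL,\quad\forall\xi\in B.$$

Let $(\varepsilon_{ji})$ be a Hadamard matrix of order $n$. The vectors $g_j'=n^{-1/2}\sum_i\varepsilon_{ji}g_i$ are again independent with law $\gamma$. On the same event, every $j$ and every $\xi\in B$ satisfy
$$\xi^Tg_j'\le8\sqrt{kn}\,L\le k/8,\qquad|g_j'-\xi|^2\ge|\xi|^2-2\xi^Tg_j'\ge k/4 .$$
Lemma \ref{known}(iii), independence and a union bound over $\mathcal B$ give
$$(a/2)^n\le(3D)^D\big(3e^{-k/16}\big)^n .$$
Finally, $n>k/(2(64L)^2)$ and $D\log(3D)=O(d\log k)$. Hence $D\log(3D)/n=O(c^2k)$, which is at most $k/32$ for small $c$. Thus $a\le6e^{-k/32}$.
\end{proof}

Blockwise second moments, of the kind used in \cite{CCJP,PNM}, attain this bound up to a factor $O(\sqrt{\log k})$.

\begin{example}\label{block}
The single condition $E_P|\xi|^2=k$ gives $E_P|u^T\xi|\le\sqrt k$. For $k\le d\le k^2$, split the coordinates into $n\le4k^2/d$ blocks of size at most $\lfloor d/k\rfloor$, and require each block to have the identity as its second moment matrix. This uses at most $d$ moments and holds for $\gamma$. If $u_{(1)},\dots,u_{(n)}$ are the blocks of $u$, then
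$$E_P|u^T\xi|\le\sum_i|u_{(i)}|\le\sqrt n\le2k/\sqrt d .$$
\end{example}

\section{A portfolio example}

Consider the globalized CVaR model in Section 6 of \cite{DHW}, with returns $\mu_0+\Sigma_0^{1/2}\xi$ and a fixed level $\epsilon\in(0,1/2]$. The risk that it certifies for a portfolio $x$ is $-\mu_0^Tx+R_K(-\Sigma_0^{1/2}x)$, where
$$R_K(w)=\inf_{\beta\in\R}\sup_{P\in\mathfrak P}\Big\{\beta+\frac1\epsilon E_P(w^T\xi-\beta)_+-K(P)\Big\}.$$
For a unit vector $u$, $R_K(u)$ is the multiplier of the nominal standard deviation. Its one-dimensional benchmark is
$$C_r(\epsilon)=\inf_{\beta\in\R}\Big\{\beta+\frac1\epsilon B_r\big((\cdot-\beta)_+,\theta_0\big)\Big\}.$$
The following estimates use standard facts on the moment problem.

\begin{lemma}\label{const}
We have $C_1(\epsilon)=\sqrt{(1-\epsilon)/\epsilon}$ and
$$C_r(\epsilon)\le\big((2r-1)!!/\epsilon\big)^{1/(2r)}\le\sqrt r\,\epsilon^{-1/(2r)}.$$
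If $\epsilon\le8^{-r}$, then $C_r(\epsilon)\ge\frac12\sqrt r\,\epsilon^{-1/(2r)}$.
\end{lemma}

\begin{proof}
The value of $C_1$ follows from Scarf's formula $B_1((\cdot-\beta)_+,\theta_0)=(\sqrt{1+\beta^2}-\beta)/2$ \cite{Scarf}.

For the upper bound, put $s=((2r-1)!!/\epsilon)^{1/(2r)}$ and $\beta=s-s/(2r)$. Convexity gives $(t-\beta)_+\le t^{2r}/(2rs^{2r-1})$, so $C_r(\epsilon)\le s$. Also $(2r-1)!!\le r^r$.

For the lower bound, put $t=\frac12\sqrt r\,\epsilon^{-1/(2r)}$ and $\lambda=r/t^2=4\epsilon^{1/r}\le1/2$. Mehler's formula $\sum_j\lambda^je_j(t)^2=(1-\lambda^2)^{-1/2}e^{\lambda t^2/(1+\lambda)}$ yields
$$\sum_{j\le r}e_j(t)^2\le\frac2{\sqrt3}\Big(\frac e4\Big)^r\frac1\epsilon<\frac1\epsilon .$$
By Cauchy--Schwarz, $\int p^2d\gamma_1>\epsilon p(t)^2$ for every nonzero polynomial $p$ of degree at most $r$. The moments up to order $2r$ of $\gamma_1$ minus a mass $\epsilon$ at $t$ thus have a positive definite Hankel matrix. They are therefore the moments of a positive measure \cite[Chapter 9]{Sch}. Restoring the mass gives a law in $\M_r(\theta_0)$ with an atom of size at least $\epsilon$ at $t$. Hence $C_r(\epsilon)\ge\inf_\beta\{\beta+(t-\beta)_+\}=t$.
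\end{proof}

\begin{thm}\label{cvar}
Fix $\epsilon\in(0,1/2]$, $\alpha>0$ and $\delta>0$. Let $K$ be a $d$-moment penalty with $d\le k^\alpha$ and $K(\gamma^\U)=0$.
\begin{enumerate}
\item[(i)] If $\alpha<2$, then $R_K(u)\ge c\,k^{\min\{1/2,1-\alpha/2\}}/\sqrt{\log k}$ for typical $u$, where $c>0$ is absolute.
\item[(ii)] If $\alpha\ge2$ and $r=\lfloor\alpha/2\rfloor$, then for typical $y$,
\begin{equation}\label{opt}
R_K(w)\ge(C_r(\epsilon)-\delta)\,|y^Tw|,\quad\forall w\in\R^k .
\end{equation}
In particular, $R_K(y)\ge C_r(\epsilon)-\delta$.
\end{enumerate}
Conversely, for large $k$ there is a penalty with at most $k^\alpha$ moments and $K(\gamma)=0$ such that, for all unit vectors $u$, $R_K(u)=O(k^{\min\{1/2,1-\alpha/2\}})$ in case {\rm(i)} and $R_K(u)=C_r(\epsilon)$ in case {\rm(ii)}.
\end{thm}

\begin{proof}
(i) Add the $k$ conditions $E_P[\xi]=E_{\gamma^\U}[\xi]$ to $K$ and apply Theorem \ref{few} with $d+k$ moments. Under each law of zero penalty, $X=u^T\xi$ now has $EX=o(1)$. Since $\epsilon\le1/2$, every $\beta$ satisfies
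$$\beta+\epsilon^{-1}E(X-\beta)_+\ge EX+E|X-\beta|\ge EX+\tfrac12E|X-EX|=\tfrac12E|X|-o(1).$$
The claim follows.

(ii) Apply Theorem \ref{match} with $\Theta=\{\theta_0\}$ and a small tolerance $\delta'$. All the resulting laws have $K(P)=0$. Thus, for $u\in A$ and every $w$,
$$R_K(w)\ge\inf_\beta\sup_{\nu\in\M_r(\theta_0)}\Big\{\beta+\frac1\epsilon E_{N_{u,\nu}}(w^T\xi-\beta)_+\Big\}-\frac{\delta'}\epsilon|w| .$$
The choice $\nu=\gamma_1$ shows that $R_K(w)\ge c_\epsilon|w|$ for small $\delta'$, where $c_\epsilon>0$ is half the Gaussian CVaR.

Under $N_{u,\nu}$, the variable $w^T\xi$ is $(u^Tw)X$ plus an independent centered Gaussian variable, with $X\sim\nu$. Jensen's inequality and the invariance of $\M_r(\theta_0)$ under reflection give $R_K(w)\ge C_r(\epsilon)|u^Tw|-\delta'|w|/\epsilon$. If $|y-u|\le\delta'$, it follows that
$$C_r(\epsilon)|y^Tw|\le\Big(1+\delta'\,\frac{\epsilon^{-1}+C_r(\epsilon)}{c_\epsilon}\Big)R_K(w).$$
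This implies \eqref{opt} for small $\delta'$. By Lemma \ref{known}(ii), it holds for typical $y$.

For the converse, use Example \ref{block} and $\beta=0$ in case (i). In case (ii), prescribe the moments of $\gamma$ up to order $2r$ and use Corollary \ref{iso}(i) with $\Theta=\{\theta_0\}$.
\end{proof}

Inequality \eqref{opt} holds for all $w$ at once, so the obstruction survives optimization of the portfolio. For a typical linear target $y^Tw=1$, the minimum of $R_K(w)$ is at least $C_r(\epsilon)-\delta$. By Lemma \ref{const}, $C_{r+1}(\epsilon)<C_r(\epsilon)$ for small $\epsilon$, so the exponent $2r+2$ in Theorem \ref{main} cannot be increased. Table 1 summarizes the case $\epsilon=0.05$.

\begin{table}[ht]
\caption{Best multiplier in typical directions with $k^\alpha$ moments, as $k\to\infty$, for $\epsilon=0.05$. The Gaussian value is $2.06$.}
\vspace{2mm}
\centering
\begin{tabular}{|c|c|c|}
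\hline
exponent & multiplier & attained by\\
\hline
$0<\alpha\le1$ & $k^{1/2+o(1)}$ & $E|\xi|^2$\\
$1<\alpha<2$ & $k^{1-\alpha/2+o(1)}$ & blockwise second moments\\
$2\le\alpha<4$ & $\sqrt{19}\approx4.36$ & mean and covariance\\
$4\le\alpha<6$ & $C_2(0.05)\le60^{1/4}<2.79$ & moments up to order four\\
\hline
\end{tabular}
\end{table}

The exceptional directions cannot be removed. If a direction $u_0$ is known in advance, add the one condition $E_P(u_0^T\xi)^4=3$ to the nominal mean and covariance. The proof of Lemma \ref{const} then gives $R_K(u)\le(3/\epsilon)^{1/4}+|u-u_0|/\epsilon$. For $\epsilon=0.05$ this beats $C_1(\epsilon)$ by a fixed amount on a spherical cap of measure $e^{-O(k)}$.

The model in \cite{DHW} forbids short sales, and nonnegative portfolios may occupy an exponentially small part of the sphere. They therefore need a separate statement.

\begin{cor}
Fix $r\ge1$ and $\delta>0$. Suppose that $\Sigma_0$ has bounded condition number, $s\to\infty$ and $s=o(k)$. Let $K$ be a $d$-moment penalty satisfying {\rm(G)}, with $d=o((s/\log^2s)^{2r+2})$. Then \eqref{lower} holds at $u(x)=-\Sigma_0^{1/2}x/|\Sigma_0^{1/2}x|$ for a fraction $1-o(1)$ of the portfolios $x$ that put weight $1/s$ on each of $s$ assets. If $K(\gamma^\U)=0$, the certified risk of a fraction $1-o(1)$ of them is at least
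$$-\mu_0^Tx+(C_r(\epsilon)-\delta)\sqrt{x^T\Sigma_0x}.$$
\end{cor}

\begin{proof}
Since $u(x)$ is unchanged by scaling $\Sigma_0$, assume $I\preceq\Sigma_0\preceq\Lambda I$. Choose $x$ uniformly and put $\tilde x=x-\one/k$. Then $|\tilde x|^2=1/s-1/k\ge1/(2s)$ for large $k$, and $|u(x)-u(\tilde x)|\le2\sqrt{\Lambda s/k}\to0$.

The indicators of a uniform subset of fixed size are negatively associated \cite{JP}. For a vector $a\ge0$, Hoeffding's lemma therefore gives $E\exp(t\,a^T\tilde x)\le\exp(t^2|a|^2/(8s^2))$ for all real $t$. Splitting a general $a$ into its positive and negative parts, we get $E(a^T\tilde x)^{2j}=O((|a|/s)^{2j})$.

Take $a=\Sigma_0\tilde x'$ for an independent copy $\tilde x'$. Then $|a|\le\Lambda/\sqrt s$ and $|u(\tilde x)^Tu(\tilde x')|\le2s|a^T\tilde x|$. Hence $u(\tilde x)$ satisfies (A2) with $\kappa=s$. With probability $1-o(1)$, $u(x)$ is thus within $o(1)$ of the set $A$ of Theorem \ref{match}, and the proof of Theorem \ref{main} gives \eqref{lower}.

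For the last claim, apply this with tolerance $\epsilon\delta$, $\Theta=\{\theta_0\}$, $\eta=0$ and $\ell(t)=\beta+\epsilon^{-1}(t\sqrt{x^T\Sigma_0x}-\beta)_+$. Then take the infimum over $\beta$.
\end{proof}

Taking $s=\lfloor k/\log k\rfloor$ covers every $d\le k^\alpha$ with $\alpha<2r+2$.

\section{Conclusion}

We have bounded the reduction in conservatism that finitely many moments can bring to a GDRC in high dimension, when the normal range contains a Gaussian law and the loss is a Lipschitz function of a typical linear form. Polynomial moments of order at most $2r$ are asymptotically optimal among all families of $o((k/\log k)^{2r+2})$ moments. In this setting, an improvement on mean and covariance requires nearly $k^4$ moments, moments adapted to the decision, or a distance that is not determined by finitely many moments.

Three questions remain open. The first is whether the logarithmic factors in Theorems \ref{main} and \ref{few} are needed. The second is to find useful rates for moderate $k$, which the compactness argument in Lemma \ref{profile} does not provide. The third is to identify the non-Gaussian nominal laws for which the same thresholds hold. Some condition is necessary, since a law with $N$ atoms is determined by $N$ indicator moments.

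\end{document}
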